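\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{{\rm Var}}
\newcommand{\sign}{{\rm sgn}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{H_0^{\rm sgn}}
\newcommand{\Hp}{H_0^{\rm pair}}
\newcommand{\Hi}{H_0^{\rm id}}
\newcommand{\En}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{enumproof}
 {\begin{enumerate}[label={\textbf{\arabic*)}}, wide, labelwidth=!, labelindent=0pt]}
 {\end{enumerate}}

\title{Power envelopes for whiteness tests: uncorrelated signs and pairwise independent noise on spatio-temporal graphs}
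\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Whiteness is a property of pairs of observations, yet tests such as the AZ-test are calibrated under mutual independence. We study what can be detected from a single graph signal when the level must hold under the pairwise hypothesis alone.
For the hypothesis that the signs, or directions, of the node signals are centered and uncorrelated, we prove that every test of level $\alpha$ is bounded pointwise by $\alpha$ plus a level-$\alpha$ test obtained from Chebyshev's inequality. This gives the power envelope against every alternative to within $\alpha$, for any number of nodes and any signal dimension, and the error $\alpha$ cannot be lowered.
For the smaller hypothesis of pairwise independent centered noise with arbitrary marginals, the power against a finite-range moving average with symmetric innovations is at most a constant times $\alpha$, whatever the sample size. For a Gaussian moving average of order one with positive coefficient, the best limiting power is exactly $\min\{1,2\alpha\}$.
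If the null marginals are identical, finite-range Gaussian correlation on bounded-degree graphs becomes detectable, but only at a logarithmic rate: with $n$ nodes, correlation $h/\log n$ on the edges and $o(1/\log n)$ elsewhere gives best limiting power $\min\{1,\alpha e^h\}$.
Finally, under pairwise independence the scalar AZ-test has size tending to one on graphs of bounded weighted degree. Normalizing it by the graph energy makes it valid on every graph.
\end{abstract}

\section{Introduction}

A predictive model is commonly judged by whether its residuals look like white noise. Zambon and Alippi \cite{az} brought this practice to spatio-temporal forecasting with the AZ-test. One observes a single signal $\X=\{\x_v\in\R^F\mid v\in V\}$ on a weighted graph, whose nodes may stand for sensors at given time steps, and adds up the signs of $\x_u^\top\x_v$ over the edges. The node signals must be centered, but their distributions may differ.

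The null hypothesis of \cite{az} is that every \emph{pair} of observations is independent. In the follow-up \cite{az2} it is that every pair is uncorrelated. In both papers, however, the threshold is derived under \emph{mutual} independence. Residuals can be uncorrelated without being independent, so it is natural to ask whether the stated hypothesis can be tested, and with how much power.

The obstacle is that only one realization is observed. Suppose that a correlated distribution $Q$ can be mixed with a second distribution of opposite correlations, so that the mixture is white and $Q$ has weight $1/K$ in it. Then no test of level $\alpha$ has power above $K\alpha$ against $Q$. Finding the best $K$ is delicate, because most correlation patterns allowed by linear algebra need not be realizable by signs. We show that $K$ nevertheless lies between $\lambda$ and $\lambda+1$, where, for scalar centered signals, $\lambda$ is the largest eigenvalue of the sign correlation matrix. Our contributions are the following.
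\begin{itemize}
\item We show that, for the hypothesis of centered and uncorrelated signs, positive semidefinite quadratic tests match every valid test up to an additive $\alpha$. The result is nonasymptotic and holds against all alternatives at once [Theorem~\ref{theo:main}].
\item We calibrate the scalar AZ-test under its stated hypothesis on every weighted graph, and show that the Gaussian threshold fails [Theorem~\ref{theo:az}].
\item For pairwise independence, where tests can also exploit magnitudes, we bound the power against moving averages with symmetric innovations [Theorem~\ref{theo:ma}]. With identical marginals, we find the exact detection boundary for finite-range Gaussian alternatives on bounded-degree graphs [Theorem~\ref{theo:log}].
\item We show that a stationary ergodic signal with scalar, median-zero components can be told apart from uncorrelated signs with vanishing errors if and only if its signs have no bounded spectral density [Theorem~\ref{theo:stat}].
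\end{itemize}
Table~\ref{tab:ma} shows what these results give for the simplest correlated signal.

\begin{table}[h]
\caption{Best limiting power at level $\alpha\in(0,1/2]$ against $n$ observations of a Gaussian moving average of order one with lag-one correlation $\rho>0$. All null hypotheses include zero medians.}
\label{tab:ma}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Null hypothesis & Alternative & Power \\ \midrule
Mutual independence (classical) & $\rho\sqrt n\to\infty$ & $1$\\
Pairwise independence, identical marginals & $\rho\log n\to h$ & $\min\{1,\alpha e^h\}$\\
Pairwise independence, arbitrary marginals & $\rho$ fixed & $2\alpha$\\
Uncorrelated signs & $\rho$ fixed & $\alpha\,(1+\frac4\pi\arcsin\rho)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:static} treats static signals and Section~\ref{sec:temporal} spatio-temporal ones. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusions} concludes. Complete proofs are in the appendices.

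\section{Related Work}
\label{sec:related}

The Ljung-Box test \cite{ljung} and Geary's sign-change test \cite{geary} are calibrated for independent observations. Runs tests have been extended to heteroscedastic \cite{dhm} and multivariate \cite{paindaveine} series, under hypotheses that make the signs mutually independent. In that case the scalar AZ statistic of an unweighted graph is a centered count of monochromatic edges. It is asymptotically Gaussian exactly when the graph has few four-cycles \cite{bdm,athreya}, so the limit theorem of \cite{az} needs a further condition on the graph. Our question is a different one and arises already on a path.

Tests for uncorrelated but dependent series are developed in \cite{romano,lobato,shao}. Their level is asymptotic, for each fixed process satisfying weak dependence conditions. We require the level to hold over the whole null hypothesis at the given sample size. Such uniformity is known to limit power in other problems \cite{bahadur,preinerstorfer,shah}, including that of testing independence between two time series \cite{yao}. Here it leaves some power, and we compute how much.

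By classical duality, a test of moment constraints is dominated by a nonnegative affine function of the constrained quantities \cite{isii,larsson}. For signs these are the quadratic polynomials that are nonnegative on the discrete cube. This class is computationally intractable \cite{pitowsky}, and its semidefinite relaxation can lose a factor of order $\log n$ \cite{ammn}. Sharp probability bounds under pairwise independence are known for particular events, such as unions and threshold events \cite{bgp,ramachandra}. We are not aware of an earlier result of this precision for arbitrary events, or of an earlier power envelope for these hypotheses.

Our main geometric tool is due to Ball and Prodromou \cite{ball}. They proved that every central section of the cube $[-1,1]^k$ carries a probability measure whose second moment matrix dominates the orthogonal projector onto the span of the section. Lemma~\ref{lemma:cube} is a reformulation of their theorem with exact moments, and we include a direct proof by the same kind of induction. We also use Krivine's sine transform \cite{krivine}, the linear construction of pairwise independent variables \cite{joffe}, and concatenation of independent blocks, as in \cite{janson}.

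\section{Power of whiteness tests for graph signals}
\label{sec:static}

Consider a set $V$ of $n$ nodes and node signals $\x_v\in\R^F\setminus\{0\}$. We call $\s_v=\x_v/\|\x_v\|$ the sign of $\x_v$; for $F=1$ it is the ordinary sign. We study three null hypotheses:
\begin{equation*}
\begin{cases}
\Hs:& \EE[\s_v]=0 \text{ for all } v, \text{ and } \EE[\s_u\s_v^\top]=0 \text{ for all } u\ne v;\\
\Hp:& \EE[\sign(\bar\x^\top\x_v)]=0 \text{ for all } v,\bar\x, \text{ and } \x_u,\x_v \text{ are independent for all } u\neq v;\\
\Hi:& \Hp \text{ holds and all } \x_v \text{ have the same distribution.}
\end{cases}
\end{equation*}
The second is the hypothesis of \cite{az} together with its centering assumption, which for $F=1$ means zero medians. We have $\Hi\subset\Hp\subset\Hs$, because $\s_v$ is a fixed multiple of the average of $\bar\x\,\sign(\bar\x^\top\x_v)$ over a standard Gaussian $\bar\x$.

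A test is a measurable function $\varphi(\X)\in[0,1]$, the probability of rejecting. It has level $\alpha$ if $\EE_P[\varphi]\le\alpha$ for every null distribution $P$. The \emph{power envelope} at a distribution $Q$ is the supremum of $\EE_Q[\varphi]$ over such tests. We denote it by $\pi^{\rm sgn}_\alpha(Q)$, $\pi^{\rm pair}_\alpha(Q)$ or $\pi^{\rm id}_\alpha(Q)$, according to the hypothesis.

Add a node $0$ with the scalar sign $\s_0=1$, and stack all signs in a vector $\s\in\R^{1+nF}$. Then $\Hs$ says that $\EE[\s\s^\top]$ is block diagonal. For a positive semidefinite matrix $B$ with diagonal blocks $B_{vv}$, define
\[
\tau(B)=\sum_{v\in V\cup\{0\}}\|B_{vv}\|,\qquad \mathcal B_\alpha=\{B\succeq0\mid\tau(B)\le\alpha\},
\]
where $\|\cdot\|$ is the operator norm. Under $\Hs$ we have $\EE[\s^\top B\s]\le\tau(B)$. Hence, for $B\in\mathcal B_\alpha$, the \emph{Chebyshev test}
\[
\varphi_B(\X)=\min\{1,\s^\top B\s\}
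\]
has level $\alpha$. Finally, let
\[
\lambda(Q)=\max_{B\in\mathcal B_1}\EE_Q[\s^\top B\s]\ \ge 1 .
\]
For $F=1$, $\tau$ is the trace and $\lambda(Q)$ is the largest eigenvalue of $\EE_Q[\s\s^\top]$.

\begin{theorem}
\label{theo:main}
The following statements hold for all $n,F\ge1$ and $\alpha\in[0,1]$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every distribution $Q$ there is $P\in\Hs$ with $Q\le(1+\lambda(Q))\,P$. No factor smaller than $\lambda(Q)$ is possible.
\item For every level-$\alpha$ test $\varphi$ of $\Hs$ there is $B\in\mathcal B_\alpha$ such that
\[
\varphi(\X)\le\alpha+\varphi_B(\X)\quad\text{for every signal }\X.
\]
\item For every distribution $Q$,
\[
\max_{B\in\mathcal B_\alpha}\EE_Q[\varphi_B]\ \le\ \pi^{\rm sgn}_\alpha(Q)\ \le\ \alpha+\max_{B\in\mathcal B_\alpha}\EE_Q[\varphi_B]\ \le\ \alpha\,(1+\lambda(Q)).
\]
\end{enumerate}
\end{theorem}

The matrix in (b) does not depend on the alternative, so the statement also covers tests designed for composite alternatives. The maximum in (c) is a concave maximization over matrices of size $1+nF$.

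\begin{remark}[Chebyshev's inequality is nearly sharp for every event]
For an event $A$, let $c(A)$ be the least $\tau(B)$ over $B\succeq0$ with $\s^\top B\s\ge1$ on $A$. This is the best bound that the second moment method gives for $A$. Then
\[
\frac{c(A)}{1+c(A)}\le\sup_{P\in\Hs}P(A)\le c(A).
\]
Indeed, if the supremum is $\alpha<1$, apply (b) to the indicator of $A$. The matrix $B/(1-\alpha)$ shows that $c(A)\le\alpha/(1-\alpha)$.
\end{remark}

\begin{remark}[The error term is optimal]
Let $F=1$, let $n\ge3$ be odd, and let all signs equal one fair coin under $Q$, so that $\lambda(Q)=n$. For $\alpha\le1/(n+1)$, the function $\alpha\,((\sum_{v\in V}\s_v)^2-1)/(n-1)$ is a test of level $\alpha$ and power $\alpha(n+1)$. Both upper bounds in (c) are therefore attained.
\end{remark}

\begin{remark}[Scalar tests based on signs]
\label{rem:sign}
Uncorrelated fair signs are pairwise independent. Multiplying them by independent half-normal magnitudes gives a member of $\Hi$. Thus, for $F=1$, a test that uses only signs has the same size under all three hypotheses, and Theorem~\ref{theo:main} applies to it under each of them.
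\end{remark}

\begin{proof}[Sketch of the proof.]
Take $F=1$ and $\Sigma=\EE_Q[\s\s^\top]$. The matrix $I-\Sigma/\lambda$ lies between $0$ and $I$. By Lemma~\ref{lemma:cube}, its off-diagonal entries are exactly the correlations of some random signs. Mixing $Q$ with these signs in proportions $1:\lambda$ cancels all correlations, which gives (a). The minimax theorem turns (a) into (b). Appendix~\ref{app:main} gives the details for all $F$.
\end{proof}

\subsection{The AZ-test on sparse and dense graphs}

Let $G=(V,E,\W)$ be an undirected graph with positive weights, at least one edge and no self-loops. We also write $\W$ for its weighted adjacency matrix. Define
\[
S=\sum_{\{u,v\}\in E}w_{u,v}\,\s_u^\top\s_v,\qquad W_2=\sum_{\{u,v\}\in E}w_{u,v}^2 .
\]
For $F=1$, the AZ-test rejects when $|S|/\sqrt{W_2}$ exceeds a Gaussian quantile. Let $\En$ be the \emph{energy} of $G$, the sum of the absolute eigenvalues of $\W$.

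\begin{theorem}
\label{theo:az}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $G$ and $F$, rejecting when $|S|\ge\En/(2\alpha)$ is a level-$\alpha$ test of $\Hs$.
\item For every $G$ and $F=1$, there is $P\in\Hi$ with standard Gaussian marginals such that
\[
P\big(|S|\ge\En/40\big)\ge1-10^4\,W_2/\En^2 .
\]
\end{enumerate}
\end{theorem}

We have $\En\ge2W_2/\|\W\|$. So if the weighted degrees are bounded and $W_2\to\infty$, then $\En^2/W_2\to\infty$. By (b), the size of the scalar AZ-test under its stated hypothesis then tends to one, and any valid threshold at a fixed level is at least of order $\En$.

On an unweighted graph of average degree $\bar d$ we have $\En\le\sqrt{2n|E|}$. An average edge agreement $r=|S|/|E|$ thus has a valid $p$-value of at most $1/(r\sqrt{\bar d})$. With maximum degree $d$, on the other hand, the $p$-value from (a) is never below $1/d$. Under the pairwise hypothesis, strong evidence from this test requires large neighborhoods.

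\subsection{Tests that use the magnitudes}

Hypothesis $\Hp$ is smaller than $\Hs$, and a test may exploit this by looking at magnitudes. The next result shows that the gain is bounded for moving averages.

\begin{theorem}
\label{theo:ma}
Let $\eta_i$ be independent random vectors, each distributed as its negative. Let $Q$ be the distribution of
\[
\x_v=\sum_{i\in I_v}A_{v,i}\,\eta_i,\qquad v\in V,
\]
with finite sets $I_v$, fixed matrices $A_{v,i}$, and $\x_v\ne0$ almost surely. Suppose that each $i$ belongs to at most $m\ge2$ of the sets, and that $|I_u\cap I_v|\le j$ for $u\ne v$, where $j\ge1$. Then
\[
\pi^{\rm pair}_\alpha(Q)\le(m-1)\,2^j\,\alpha .
\]
If $\x_t=\eta_t+c\,\eta_{t-1}$ for $t=1,\dots,n$, with standard Gaussian $\eta_t$ and fixed $c>0$, then $\pi^{\rm pair}_\alpha(Q)\to\min\{1,2\alpha\}$ as $n\to\infty$.
\end{theorem}

The bound depends neither on $n$ nor on the coefficients. It rules out tests whose two error probabilities both vanish while $m$ and $j$ stay bounded. When $m$ or $j$ is large, it is informative only at small levels.

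The proof uses null distributions with different marginals at different nodes. With a common marginal, joint extremes of neighboring nodes carry usable evidence.

\begin{theorem}
\label{theo:log}
Fix $\alpha\in(0,1)$, $h\ge0$ and integers $d,r\ge1$. Let $G_n$ be graphs on $n$ nodes with degrees between $1$ and $d$. Let $Q_n$ be centered Gaussian signals with $F=1$, unit variances and correlations $\rho_{u,v}$ such that
\begin{enumerate}[label=\textnormal{({\bfseries A\arabic*})}, leftmargin=1.6cm]
\item $\rho_{u,v}\log n\to h$ uniformly over edges,
\item $\rho_{u,v}\log n\to0$ uniformly over nonadjacent pairs $u\neq v$,
\item $\rho_{u,v}=0$ if the graph distance of $u$ and $v$ exceeds $r$.
\end{enumerate}
Then
\[
\lim_{n\to\infty}\pi^{\rm id}_\alpha(Q_n)=\min\{1,\alpha e^h\}.
\]
The limit is the same if the null marginals are known to be standard Gaussian.
\end{theorem}

The detection boundary is therefore $\rho=\log(1/\alpha)/\log n$.

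\begin{remark}[How much independence is needed]
\label{rem:four}
Let $F=1$. If $Q$ is invariant under $\X\mapsto-\X$, the distribution $P$ of Theorem~\ref{theo:main}(a) can be symmetrized, which makes its signs independent in triples. So, against such $Q$, independence of triples does not help tests based on signs. Independence of quadruples does help. It gives $\EE[S^2]=W_2$, so rejecting when $|S|\ge\sqrt{W_2/\alpha}$ has level $\alpha$.
\end{remark}

\section{Power of whiteness tests for spatio-temporal signals}
\label{sec:temporal}

As in \cite{az}, a spatio-temporal signal $\x_v[t]$ is a static signal whose nodes are the observed pairs $(v,t)$. The results above therefore cover dynamic graphs and missing observations. For stationary signals, Theorem~\ref{theo:main} takes a spectral form.

Consider $N$ sensors with $F=1$. Let $Q$ be a stationary ergodic process with zero medians, and $Q_T$ the distribution of $T$ consecutive steps. Let $\s[t]\in\{\pm1\}^N$ be the signs at time $t$. If
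\[
\EE_Q\big[\s[t+k]\,\s[t]^\top\big]=\int_0^1e^{2\pi ik\omega}f(\omega)\,{\rm d}\omega\quad\text{for all }k
\]
with a bounded matrix function $f$, let $\lambda_\infty$ be the essential supremum of $\|f(\omega)\|$. Otherwise, let $\lambda_\infty=\infty$.

\begin{theorem}
\label{theo:stat}
For every $\alpha\in(0,1)$, the envelope $\pi^{\rm sgn}_\alpha(Q_T)$ is nondecreasing in $T$, and
\[
\min\{1,\alpha\lambda_\infty\}\le\lim_{T\to\infty}\pi^{\rm sgn}_\alpha(Q_T)\le\alpha\,(\lambda_\infty+1).
\]
Hence tests of $\Hs$ with level tending to zero and power tending to one exist if and only if $\lambda_\infty=\infty$. The upper bound also holds for tests based on signs that have level $\alpha$ only for the stationary, exponentially $\phi$-mixing members of $\Hi$.
\end{theorem}

In particular, assuming that the residuals are mixing does not help such tests unless the mixing rate is bounded in advance.

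\section{Examples}
\label{sec:examples}

\paragraph{Autoregression.}
Standard Gaussian variables of correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$. A stationary Gaussian autoregression of order one with coefficient $\rho\in(0,1)$ therefore has $\lambda_\infty=1+\frac4\pi\sum_{k\ge1}\arcsin(\rho^k)$. For $\rho=0.5$ this is about $2.31$, and the best limiting power of a $5\%$ test of $\Hs$ lies between $0.11$ and $0.17$. For $\rho=0.9$ it is about $13.3$, and the power lies between $0.66$ and $0.72$.

\paragraph{Moving average of order one.}
The first row of Table~\ref{tab:ma} follows from Remark~\ref{rem:four}, since on the path $S$ has mean of order $n\rho$ and variance $O(n)$. The next two rows are Theorems~\ref{theo:log} and~\ref{theo:ma}. For the last row, put $r=\frac2\pi\arcsin\rho$. Then $\lambda_\infty=1+2r$, which gives the lower bound. For the upper bound, split time into consecutive pairs with a random parity, and give the pairs independent signs of the form $(\epsilon,-\epsilon)$ with $\epsilon$ fair. This distribution $R$ has correlation $-1/2$ at lag one and zero at larger lags, so $(Q+2rR)/(1+2r)\in\Hs$.

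\paragraph{The synthetic benchmark of the AZ-test.}
The correlated signals of \cite[Section~5.1]{az} combine the innovation at $(v,t)$, the one at $(v,t-1)$, and those at the neighbors of $v$. For symmetric innovations and maximum degree $d$, Theorem~\ref{theo:ma} applies with $m=d+2$ and $j=d+1$. With temporal correlation only, it applies with $m=2$ and $j=1$. In that case no $5\%$ test of $\Hp$ has power above $0.10$, for any number of sensors and time steps.

\section{Conclusions}
\label{sec:conclusions}

For the hypothesis of centered and uncorrelated signs, Chebyshev tests achieve the power of every valid test up to an additive $\alpha$. The available evidence is bounded by the largest eigenvalue of the sign correlations plus one, however long the record is. Small $p$-values of the Gaussian AZ-test on sparse graphs thus rest on an assumption beyond pairwise whiteness, and Theorem~\ref{theo:az} gives a calibration that does not need it.

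For tests of $\Hp$ that use magnitudes, our results are partial. We have bounded the envelope for finite-range moving averages with symmetric innovations, and computed it for the Gaussian one of order one. We have not determined it for autoregressions or for asymmetric innovations.

\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}

We begin with the form of the Ball-Prodromou theorem that we need.

\begin{lemma}
\label{lemma:cube}
Let $M$ be a symmetric $k\times k$ matrix with $0\preceq M\preceq I$. There is a random vector $y\in[-1,1]^k$ with $\EE[yy^\top]=M$. There is also a random vector $\epsilon\in\{\pm1\}^k$ with $\EE[\epsilon_a\epsilon_b]=M_{ab}$ for all $a\ne b$.
\end{lemma}

\begin{proof}
\begin{enumproof}
\item Let $\mathcal M$ be the convex hull of $\{yy^\top\mid y\in[-1,1]^k\}$, a compact set. Since $M$ is a convex combination of orthogonal projectors, it suffices to show that each projector $\Pi$ belongs to $\mathcal M$. We use induction on its rank $d$. The case $d=0$ is trivial.

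\item Let $d\ge1$ and let $L$ be the range of $\Pi$. The set $L\cap[-1,1]^k$ is a $d$-dimensional polytope. Each of its vertices has at least $d$ coordinates equal to $\pm1$, and so has squared norm at least $d$.

\item Let $t$ be the largest number in $[0,1]$ with $t\Pi\in\mathcal M$, and suppose that $t<1$. Write $t\Pi=\EE[yy^\top]$ with $y$ taking finitely many values in the cube. Then $y\in L$ almost surely. Choose a random vertex $z$ of the polytope with $\EE[z\mid y]=y$. We obtain
\[
\EE[zz^\top]=t\Pi+\Delta\in\mathcal M,\qquad\Delta\succeq0,\qquad e:=\tr\Delta\ge d(1-t)>0 .
\]

\item Write $\Delta=\sum_{i=1}^de_iw_iw_i^\top$, where the $w_i$ are an orthonormal basis of $L$ and $e_i\ge0$. By induction, $\Pi-w_iw_i^\top\in\mathcal M$. Thus $\mathcal M$ contains the convex combination
\[
\frac1{1+e}\Big(t\Pi+\Delta+\sum_{i=1}^de_i(\Pi-w_iw_i^\top)\Big)=\frac{t+e}{1+e}\,\Pi .
\]
As $t<(t+e)/(1+e)<1$, this contradicts the choice of $t$. Hence $\Pi\in\mathcal M$.

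\item Given $y$ with $\EE[yy^\top]=M$, draw conditionally independent signs $\epsilon_a$ with means $y_a$. This proves the second statement.\qedhere
\end{enumproof}
\end{proof}

We now prove the theorem. Fix $Q$, and put $\Sigma=\EE_Q[\s\s^\top]$ and $\lambda=\lambda(Q)$.

\begin{enumproof}
\item Let $\mathcal D$ be the compact convex set of block diagonal matrices $D\succeq0$ whose blocks $D_v$, $v\in V\cup\{0\}$, have trace one. For $B\succeq0$ we have $\tau(B)=\max_{D\in\mathcal D}\tr(BD)$. By the definition of $\lambda$,
\[
\min_{B\succeq0,\ \tr B=1}\ \max_{D\in\mathcal D}\ \tr\big(B(\lambda D-\Sigma)\big)\ge0 .
\]
The minimax theorem gives $D\in\mathcal D$ with $\Sigma\preceq\lambda D$.

\item By diagonalization, $D_v=T_vT_v^\top$ for a square matrix $T_v$ with orthogonal columns, and $T_0=1$. For every vector $\epsilon_v$ with entries $\pm1$ we have $\|T_v\epsilon_v\|^2=\tr D_v=1$. Let $T$ be the block diagonal matrix with blocks $T_v$, and $T^+$ its pseudoinverse. Since $0\preceq\Sigma\preceq\lambda TT^\top$, the matrix $C=T^+\Sigma(T^+)^\top/\lambda$ satisfies
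\[
0\preceq C\preceq I,\qquad\Sigma=\lambda\,TCT^\top .
\]

\item Apply Lemma~\ref{lemma:cube} to $I-C$. It gives $\epsilon\in\{\pm1\}^{1+nF}$ such that $\EE[\epsilon\epsilon^\top]+C$ is diagonal. Replacing $\epsilon$ by $\epsilon_0\epsilon$, we may assume that $\epsilon_0=1$. Let $R$ be the distribution of the signal $\x_v=T_v\epsilon_v$. Its stacked sign vector is $T\epsilon$, and
\[
\Sigma+\lambda\,\EE_R[\s\s^\top]=\lambda\,T\big(C+\EE[\epsilon\epsilon^\top]\big)T^\top
\]
is block diagonal. Hence $P=(Q+\lambda R)/(1+\lambda)$ belongs to $\Hs$, and $Q\le(1+\lambda)P$. Conversely, if $Q\le KP$ with $P\in\Hs$, then $\EE_Q[\s^\top B\s]\le K$ for all $B\in\mathcal B_1$, so $K\ge\lambda$. This proves (a).

\item Let $\varphi$ have level $\alpha$. By (a), $\EE_Q[\varphi]\le\alpha+\alpha\lambda(Q)$ for every $Q$. Equivalently,
\[
\max_{B\in\mathcal B_\alpha}\EE_Q\big[\alpha+\s^\top B\s-\varphi\big]\ge0 .
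\]
The set $\mathcal B_\alpha$ is compact and convex. Let $Q$ range over the distributions on a given finite set of signals. The minimax theorem yields $B\in\mathcal B_\alpha$ with $\varphi\le\alpha+\s^\top B\s$ on that set. Each signal imposes a closed condition on $B$, so by compactness one $B$ works for all signals. Since $\varphi\le1$, we obtain (b).

\item The first inequality in (c) holds because $\varphi_B$ has level $\alpha$. The second follows from (b), and the third from $\varphi_B\le\s^\top B\s$.\qed
\end{enumproof}

\section{Proof of Theorem~\ref{theo:az}}

In this appendix, $\s$ omits the node $0$.

\begin{enumproof}
\item Let $|\W|=(\W^2)^{1/2}$. Then $2|S|\le\s^\top(|\W|\otimes I_F)\s$, and the right-hand side has mean $\tr|\W|=\En$ under $\Hs$. Markov's inequality gives (a).

\item Let $F=1$. Let $\Pi$ project onto the span of the eigenvectors of $\W$ with positive eigenvalues, and put $U=\Pi-{\rm diag}(\Pi)$. Both terms lie between $0$ and $I$, so $\|U\|\le1$. Since $\W$ has zero diagonal, $\tr(\W U)=\En/2$.

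Define $Z_{uv}=\sin(U_{uv}/3)$. The operator norm is submultiplicative for entrywise products, so $\|Z\|\le\sinh(1/3)<1/2$. Let $P_\pm$ be the distribution of the signs of $\mathcal N(0,I\pm Z)$. By the arcsine formula,
\[
\EE_\pm[\s\s^\top]=I\pm\frac2{3\pi}U,\qquad\EE_\pm[S]=\pm\frac{\En}{6\pi}.
\]
So $(P_++P_-)/2$ has fair uncorrelated signs. Remark~\ref{rem:sign} turns it into $P\in\Hi$ with standard Gaussian marginals.

\item Write the Gaussian vector as $g+g'$, with independent $g\sim\mathcal N(0,I/2\pm Z)$ and $g'\sim\mathcal N(0,I/2)$. Given $g$, the signs are independent with means $a_v={\rm erf}(g_v)$. The Efron-Stein inequality gives $\EE_\pm[\var(S\mid g)]\le\EE_\pm\|\W\s\|^2$.

Next, $\EE_\pm[S\mid g]=a^\top\W a/2$, the covariance of $g$ is at most $I$, and $({\rm erf}')^2\le4/\pi$. The Gaussian Poincar\'e inequality and Jensen's inequality give
\[
\var\big(\EE_\pm[S\mid g]\big)\le\tfrac4\pi\,\EE_\pm\|\W a\|^2\le\tfrac4\pi\,\EE_\pm\|\W\s\|^2 .
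\]
As $\EE_\pm\|\W\s\|^2\le(1+\frac2{3\pi})\,2W_2$, we conclude that $\var_\pm(S)\le6W_2$.

\item Since $\frac1{6\pi}-\frac1{40}>\frac1{36}$, Chebyshev's inequality gives $P_\pm(|S|<\En/40)\le6\cdot36^2\,W_2/\En^2$. This proves (b).\qed
\end{enumproof}

\section{Proof of Theorem~\ref{theo:ma}}

The following lemma lets a test check a tail frequency under pairwise independence. It is also used in Appendix~\ref{app:log}.

\begin{lemma}
\label{lemma:gate}
Let $N_1$ be a sum of pairwise independent indicators, with mean $\mu$. If $0<\varepsilon\le1$ and $\mu>(1+2\varepsilon)\mu_0>0$, then $N_1\le(1+\varepsilon)\mu_0$ has probability at most $9/(\varepsilon^2\mu_0)$.
\end{lemma}

\begin{proof}
We have $\var(N_1)\le\mu$ and $\mu-(1+\varepsilon)\mu_0\ge\varepsilon\mu/3$. Apply Chebyshev's inequality.
\end{proof}

\begin{enumproof}
\item Choose $k$ with $(m-1)2^{j-1}<2^k\le(m-1)2^j$. There are vectors $a_{v,i}\in\mathbb F_2^k$, for $i\in I_v$, such that for all $u\ne v$ the family
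\[
\big(a_{u,i}+a_{v,i}\big)_{i\in I_u\cap I_v}
\]
is linearly independent. Indeed, assign the vectors one at a time. When $a_{v,i}$ is chosen, each of at most $m-1$ nodes $u$ forbids a coset of a subspace of dimension at most $j-1$. Fewer than $2^k$ values are forbidden in total.

\item Let $\zeta$ be uniform on $\mathbb F_2^k$ and let $\epsilon_i$ be fair signs, all independent. Put $\epsilon_{v,i}=(-1)^{\zeta\cdot a_{v,i}}\epsilon_i$. For fixed vectors $y=(y_i)$, let $P_y$ be the distribution of
\[
\x_v=\sum_{i\in I_v}\epsilon_{v,i}\,A_{v,i}\,y_i ,
\]
and let $Q_y$ be its conditional distribution given $\zeta=0$. Then $Q_y\le2^kP_y$. By the symmetry of the innovations, averaging $Q_y$ over $y$ distributed as $\eta$ gives $Q$.

\item Fix $u\ne v$. Given $\zeta$, the signs $\epsilon_{u,i}$ for $i\in I_u$ and $\epsilon_{v,i}$ for $i\in I_v\setminus I_u$ are jointly uniform. The products $\epsilon_{u,i}\epsilon_{v,i}$ for $i\in I_u\cap I_v$ depend only on $\zeta$, and they are jointly uniform by step 1. So all the signs entering $\x_u$ and $\x_v$ are jointly uniform, and $\x_u,\x_v$ are independent under $P_y$.

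Each $\x_v$ is symmetric and has the same distribution under $P_y$ and $Q_y$. In particular, it is nonzero almost surely for almost every $y$. For such $y$ we have $P_y\in\Hp$, and every level-$\alpha$ test satisfies $\EE_{Q_y}[\varphi]\le2^k\alpha$. Averaging over $y$ proves the bound.

\item For the Gaussian moving average, $m=2$ and $j=1$ give the upper bound $2\alpha$. For the lower bound, let $\alpha>0$ and fix $z>0$ and $\varepsilon\in(0,1)$. Define
\[
N_1=\sum_{t<n}\one\{\x_t>z\},\qquad N_+=\sum_{t<n}\one\{\x_t>z,\ \x_{t+1}>0\},\qquad\mu_0=\EE_Q[N_1],
\]
and consider
\[
\varphi=\one\{N_1\le(1+\varepsilon)\mu_0\}\,\min\Big\{1,\frac{2\alpha N_+}{(1+2\varepsilon)\mu_0}\Big\}.
\]
Under $P\in\Hp$, put $\mu=\EE_P[N_1]$, so that $\EE_P[N_+]=\mu/2$. If $\mu\le(1+2\varepsilon)\mu_0$, then $\EE_P[\varphi]\le\alpha$. Otherwise Lemma~\ref{lemma:gate} gives $\EE_P[\varphi]\le9/(\varepsilon^2\mu_0)$. So $\varphi$ has level $\alpha$ for large $n$.

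By the law of large numbers, its power tends to $\min\{1,\,2\alpha\,Q(\x_2>0\mid\x_1>z)/(1+2\varepsilon)\}$. Since $c>0$, the conditional probability tends to one as $z\to\infty$. Letting also $\varepsilon\to0$ completes the proof.\qed
\end{enumproof}

\section{Proof of Theorem~\ref{theo:log}}
\label{app:log}

Fix $\varepsilon\in(0,1)$ and put $b=\sqrt{3\log n}$. Let $\gamma$ be the standard Gaussian distribution. With $\rho=\rho_{u,v}$, the density of $(\x_u,\x_v)$ relative to $\gamma\otimes\gamma$ is
\[
q_{u,v}(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big).
\]
Hence, on $[-b,b]^2$,
\begin{equation}
\label{eq:density}
q_{u,v}(x,y)=\begin{cases}e^{hxy/\log n}+o(1)&\text{if }\{u,v\}\in E,\\1+o(1)&\text{otherwise.}\end{cases}
\end{equation}
Throughout, $o(1)$ is uniform over nodes and over $x,y\in[-b,b]$.

\subsection*{Lower bound}

Let $z=\sqrt{(1-\varepsilon)\log n}$ and $p_0=\gamma((z,\infty))=n^{-(1-\varepsilon)/2+o(1)}$. Let $N_1$ count the nodes with $\x_v>z$, and $N_2$ the edges with both values above $z$. Consider
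\[
\varphi=\one\{N_1\le(1+\varepsilon)np_0\}\,\min\Big\{1,\frac{\alpha N_2}{(1+2\varepsilon)^2|E|p_0^2}\Big\}.
\]
Under $P\in\Hi$, put $p=P(\x_v>z)$, so that $\EE_P[N_2]=|E|p^2$. If $p\le(1+2\varepsilon)p_0$, then $\EE_P[\varphi]\le\alpha$. Otherwise Lemma~\ref{lemma:gate} gives $\EE_P[\varphi]\le9/(\varepsilon^2np_0)\to0$. So $\varphi$ has level $\alpha$ for large $n$.

Integrating \eqref{eq:density} over $[z,z+1]^2$, and using $\gamma([z,z+1])\sim p_0$ and $|E|\ge n/2$, we get
\[
\EE_{Q_n}[N_2]\ge\big(e^{h(1-\varepsilon)}-o(1)\big)|E|p_0^2\to\infty .
\]
By (A3) and the degree bound, each summand of $N_i$ is independent of all but boundedly many others. Hence $\var(N_i)=O(\EE[N_i])$, and $N_i/\EE[N_i]\to1$ in probability for $i=1,2$. The limiting power is therefore at least $\min\{1,\alpha e^{h(1-\varepsilon)}/(1+2\varepsilon)^2\}$. Let $\varepsilon\to0$.

\subsection*{Upper bound}

Let $\gamma_b$ be $\gamma$ conditioned on $[-b,b]$. From now on, densities are relative to products of $\gamma_b$. Put $K=e^{h(1+\varepsilon)+\varepsilon}>1$ and
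\[
g(x,y)=e^{hxy/\log n}\,\one\{xy\le(1+\varepsilon)\log n\},\qquad\tilde g=\frac{K-g}{K-1}.
\]
Both functions are symmetric, nonnegative and bounded uniformly in $n$. Both equal $1+o(1)$ when $|y|\le(\log n)^{1/4}$. Therefore
\begin{equation}
\label{eq:small}
\sup_{|x|\le b}\int\big(|g(x,y)-1|+|\tilde g(x,y)-1|\big)\,\gamma_b({\rm d}y)\to0 .
\end{equation}
Say that a sequence of distributions on $[-b,b]^V$ has \emph{type $g$} if its pair densities are $g+o(1)$ on edges and $1+o(1)$ on other pairs, and any two nodes beyond some fixed distance are independent. Type $\tilde g$ is defined in the same way.

\begin{enumproof}
\item \emph{A distribution $Q'$ of type $g$ close to $Q_n$.}
Draw $\X\sim Q_n$. Mark node $v$ if $|\x_v|>b$, or if $\x_u\x_v>(1+\varepsilon)\log n$ for some neighbor $u$. Replace the marked values by independent draws from $\gamma_b$, and call the result $Q'$. Since $\x_u\x_v\le(\x_u+\x_v)^2/4$, Gaussian tail bounds show that a node is marked with probability $O(n^{-1-\varepsilon/2})$. So $Q'$ is within $o(1)$ of $Q_n$ in total variation. Nodes at distance greater than $r+2$ remain independent.

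Call a value large if its modulus exceeds $\sqrt{(\log n)/3}$. Given one or two values in $[-b,b]$, any other value is Gaussian with mean $o(1)$ and variance at most one, so it is large with probability $o(1)$.

Condition on $\x_u,\x_v\in[-b,b]$. Unless some third node adjacent to $u$ or $v$ is large, these two nodes can be marked only through the edge $\{u,v\}$. By \eqref{eq:density}, the event that neither is marked contributes $g+o(1)$ to the pair density on edges, and $1+o(1)$ otherwise. Given only $\x_u\in[-b,b]$, marking $v$ requires a large value at $v$ or at a neighbor of $v$ other than $u$. So the events that exactly one node is marked contribute $o(1)$, as does the event that both are. Thus $Q'$ has type $g$.

\item \emph{A distribution $R$ of type $\tilde g$.}
Color the graph properly with $d+1$ colors, and generate the values in order of color. Given the earlier values, draw $\x_v$ with density proportional to $\prod_u\tilde g(\x_u,\cdot)$, where $u$ ranges over the neighbors of earlier color. By \eqref{eq:small}, the normalizing constant is $1+o(1)$.

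For $u\ne v$, let $A$ consist of $u$, $v$ and all nodes reachable from them along paths of decreasing color. This set has bounded size, and its joint density is $1+o(1)$ times the product of $\tilde g$ over the edges inside $A$. Integrate out all values except $\x_u,\x_v$. Every factor other than that of $\{u,v\}$ involves an integrated variable, so by \eqref{eq:small} it can be replaced by one at a cost $o(1)$. Nodes at distance greater than $2d$ reach disjoint sets and are independent. Thus $R$ has type $\tilde g$.

\item \emph{Exact marginals.}
By \eqref{eq:small}, under $Q'$ or $R$ the marginal density of $\x_v$ is $f_v=1+o(1)$. Independently at each node, keep $\x_v$ with probability $\min\{1,1/f_v(\x_v)\}$. Otherwise redraw it with density $(1-f_v)_+/\theta_v$, where
\[
\theta_v=\int(1-f_v)_+\,{\rm d}\gamma_b=\int(f_v-1)_+\,{\rm d}\gamma_b
\]
is the probability of redrawing. The new marginal is exactly $\gamma_b$.

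The type is preserved. Indeed, the part of a pair density where both values are kept is multiplied by $1-o(1)$. Since $\int(1-1/f_v)_+\,{\rm d}\gamma_b\le\theta_v$, each part where $\x_v$ is redrawn is at most $(1-f_v)_+=o(1)$ times the supremum of the old pair density. Independent pairs remain independent.

For $Q'$, the number $\theta_v$ is the total variation distance of the marginal from $\gamma_b$, which is $o(1/n)$ by step 1. So we may assume that $Q'$ and $R$ have marginals $\gamma_b$, with $Q'$ still within $o(1)$ of $Q_n$.

\item \emph{Exact pairwise independence.}
The mixture $P_0=(Q'+(K-1)R)/K$ has marginals $\gamma_b$. Since $g+(K-1)\tilde g=K$, its pair densities are $1+\kappa_{u,v}$ with $|\kappa_{u,v}|\le\delta$, for some positive $\delta\to0$. Each $\kappa_{u,v}$ integrates to zero in either variable, and $\kappa_{u,v}=0$ beyond a fixed distance.

Partition the pairs within that distance into $J$ matchings, with $J$ bounded. For the $i$-th matching, let $P_i$ give each matched pair the density $1-\kappa_{u,v}/\delta$ and each unmatched node the distribution $\gamma_b$, all independently. Then
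\[
P=\frac{P_0+\delta\sum_{i=1}^JP_i}{1+J\delta}
\]
has all pair densities equal to one. Hence $P\in\Hi$, and $Q'\le K(1+J\delta)P$.

\item \emph{Conclusion.}
Under $P$, replace each value independently, with probability $\gamma([-b,b]^c)=o(1/n)$, by a draw from $\gamma$ conditioned on $[-b,b]^c$. The result is pairwise independent, has standard Gaussian marginals, and is within $o(1)$ of $P$. Every test with level $\alpha$ for such distributions therefore satisfies
\[
\EE_{Q_n}[\varphi]\le K(1+J\delta)\,\EE_P[\varphi]+o(1)\le K\alpha+o(1).
\]
Letting $\varepsilon\to0$ proves both statements of the theorem.\qed
\end{enumproof}

\section{Proof of Theorem~\ref{theo:stat}}

\begin{enumproof}
\item The envelope is nondecreasing because a test may ignore the last step. Since the signs are centered, $\lambda(Q_T)$ is the largest eigenvalue of their block Toeplitz correlation matrix. By the standard formula for the norm of a block Toeplitz operator, it increases to $\lambda_\infty$. Theorem~\ref{theo:main}(c) gives the upper bound.

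\item Fix $L$, and let $a\in\R^{NL}$ be a unit eigenvector for $\lambda(Q_L)$. Let $Y_T$ be the average, over all windows of length $L$, of the squared scalar product of $a$ with the signs in the window. Under $\Hs$ we have $\EE[Y_T]=1$, so $\min\{1,\alpha Y_T\}$ has level $\alpha$. Under $Q$, the ergodic theorem gives $Y_T\to\lambda(Q_L)$ almost surely. Letting $L\to\infty$ gives the lower bound. The statement on vanishing errors follows from the two bounds by letting $\alpha$ tend to zero slowly.

\item For the last statement, suppose that $K=\lambda_\infty+1$ is finite, and consider only the signs. Theorem~\ref{theo:main}(a) gives $P_L\in\Hs$ on the steps $1,\dots,L$ with $Q_L\le KP_L$. Extend $P_L$ to all times by independent fair signs, and move the time origin to a uniform point of $\{1,\dots,L\}$. Let $P$ be a weak limit point as $L\to\infty$. It is stationary, has fair uncorrelated signs, and satisfies $Q\le KP$ on every finite window.

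\item Cut time between consecutive steps independently with probability $\varepsilon$, and fill the blocks from independent copies of $P$. Attach independent half-normal magnitudes. The resulting process is stationary and belongs to $\Hi$. It restarts at every cut, so its $\phi$-mixing coefficient at lag $k$ is at most $(1-\varepsilon)^k$.

A window of length $T$ contains no cut with probability $(1-\varepsilon)^{T-1}$. A test based on signs with level $\alpha$ for all these processes therefore satisfies $(1-\varepsilon)^{T-1}\EE_P[\varphi]\le\alpha$. Letting $\varepsilon\to0$ gives $\EE_Q[\varphi]\le K\alpha$.\qed
\end{enumproof}

\end{document}
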